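# A sharp distribution-free bound on the capped mean of the empirical likelihood statistic applied to posterior information

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The derivation of the empirical likelihood (EL) prior uses the fact that, under moment conditions, the mean of a truncated EL ratio statistic tends to its degrees of freedom. We prove a finite-sample lower bound for this mean that holds under every distribution. Let $W_n$ be the statistic based on $n>d$ independent and identically distributed $d$-dimensional estimating functions, with $W_n=\infty$ when zero is not interior to their convex hull. For every $K>0$,

$$E\min(W_n,K)\ \ge\ d+\frac{d(d+2)}{6(n+1)}-3(d+1)e^{-K/(4d+4)} .$$

The constant $d(d+2)/6$ is best possible. It follows that, under every distribution, chi-square calibrated EL undercovers at some confidence level by at least a constant multiple of $d/(n\log n)$. We also obtain an upper bound on the expected information in the EL posterior for a scalar mean. That bound requires a uniformly bounded first absolute central moment, uniform nondegeneracy and a prior with Lipschitz logarithm. Its second-order term is sharp for diffuse priors.

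# 1 Introduction

A reference prior maximizes the information that the data are expected to supply about the parameter (Bernardo 1979). In a regular scalar model this information has the leading term $\tfrac12\log\{n/(2\pi e)\}$ (Clarke and Barron 1994). The factor $e$ appears because the likelihood ratio statistic has limiting mean one.

Lazar (2003) studied posteriors in which the empirical likelihood (EL) replaces the parametric likelihood, and Clarke and Yuan (2010) considered the corresponding reference priors. Vexler, Zou, and Hutson (2018) truncated the log EL ratio so that its expectation exists. Assuming more than eight moments and a smooth monotone estimating function, they obtained the EL version of the information expansion. The first stage of their proof shows that the truncated statistic has mean $1+o(1)$. This leaves open how small the remainder can be made by a good choice of estimating function. It also leaves open whether a distribution outside their assumptions can bring the mean below one.

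Finer results on this mean are asymptotic. DiCiccio, Hall, and Romano (1991) and Chen and Cui (2007) derived Bartlett corrections for a fixed distribution under high moment assumptions and Cramér's condition. Liu and Chen (2010) noted that the correction is positive in one dimension and left its sign open in higher dimensions. Such expansions are not uniform in the distribution and say nothing at a given sample size.

The closest distribution-free result known to us is that of Tsao (2004). It bounds EL coverage by the probability that the convex hull of the sample contains the target, and in fixed dimension these bounds approach one exponentially fast. Finite-sample results in the opposite direction, which bound likelihood ratios from above, are available for multinomial data (Agrawal 2020) and for one-sided tests of a nonnegative mean (Zhu and Duchi 2026).

We have two aims: 1) to bound the capped mean of the EL statistic from below, for all distributions and all $n>d$, with the optimal term of order $1/n$; and 2) to deduce an upper bound on the information in the EL posterior for a scalar mean.

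Our starting point is that the expected optimum of a sample average is monotone in the sample size (Norkin, Pflug, and Ruszczyński 1998; Mak, Morton, and Wood 1999). We quantify the gain from deleting one observation by a one-step update of the kind used by Stone (1977) and Pregibon (1981). For EL this gain turns out to satisfy an exact inequality for every sample.

Section 2 states the lower bound, and Section 3 applies it to the posterior. Section 4 gives the extremal examples, and Section 5 lists open questions. The proofs are in Appendix A.

## 2 Lower Bound for the Expected Log Empirical Likelihood Ratio

Let $X_1,\ldots,X_n$ be independent and identically distributed, and put $Z_i=G(X_i,\theta)\in\mathbb R^d$. When zero is interior to the convex hull of $Z_1,\ldots,Z_n$, the log EL ratio is

$$lr(\theta)=\max\Big\{\sum_{i=1}^n\log(np_i):\ p_i>0,\ \sum_{i=1}^n p_i=1,\ \sum_{i=1}^n p_iZ_i=0\Big\}.$$

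Otherwise we set $lr(\theta)=-\infty$. This is the usual definition whenever the $Z_i$ span $\mathbb R^d$. Write $W_n=-2lr(\theta)$. Since $W_n=\infty$ with positive probability, a meaningful statement about its mean needs a cap.

*Proposition 1.* For every distribution of $Z_1$ on $\mathbb R^d$, every $n>d$ and every $K>0$,

$$E\min(W_n,K)\ \ge\ d+\frac{d(d+2)}{6(n+1)}-3(d+1)\exp\Big\{-\frac{K}{4(d+1)}\Big\}. \tag{1}$$

No moment, continuity or centering condition is imposed. The next result shows that the second term cannot be improved.

*Proposition 2.* Fix $d$, and let $K_n\ge 8(d+1)\log n$ with $\log K_n=o(n)$. Then

$$\inf E\min(W_n,K_n)=d+\frac{d(d+2)}{6n}+O(n^{-2}),$$

where the infimum is over all distributions of $Z_1$. The uniform distribution on the vertices of a simplex with centroid zero attains this expansion. The same expansion holds for the infimum over centered distributions with a density and bounded support.

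The term $d(d+2)/(6n)$ is the correction of Williams (1976) for a multinomial distribution with $d+1$ equally likely cells. To this order, that model is therefore the most favorable case for EL.

Now let $d=1$. Vexler, Zou, and Hutson (2018) work with

$$lr_e(\theta)=lr(\theta)I\{B_n(\theta)\}+\log(D_n)I\{B_n^c(\theta)\},\qquad B_n(\theta)=\{w_1(\theta)>M,\ w_2(\theta)>M\}. \tag{2}$$

Here $w_1=\sum_i Z_i^2I(Z_i<0)$, $w_2=\sum_i Z_i^2I(Z_i>0)$, $M\ge0$ and $0<D_n<1$. Since $-2lr_e(\theta)\ge\min(W_n,-2\log D_n)$, Proposition 1 gives the following.

*Corollary 1.* For every scalar $G$, every $\theta$, every distribution and every $n\ge2$,

$$E\{-2lr_e(\theta)\}\ \ge\ 1+\frac1{2(n+1)}-6D_n^{1/4}.$$

Those authors take $D_n=e^{-c_0n}$ with $c_0>0$. With this choice, the remainder in their limit $E\{-2lr_e(\theta)\}\to1$ is at least $1/(2n)-O(n^{-2})$, whatever further assumptions are made. Example 2 shows that this value is attained.

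Proposition 1 also restricts the coverage of EL confidence regions.

*Corollary 2.* (i) For every distribution of $Z_1$ and every $n>d$, there is an $x$ in $[0,\,4(d+1)\log\{36(n+1)\}]$ such that

$$\Pr(W_n\le x)\ \le\ \Pr(\chi^2_d\le x)-\frac{d}{48(n+1)\log\{36(n+1)\}} .$$

(ii) Fix $d$ and allow the distribution of $Z_1$ to depend on $n$. Every subsequential weak limit of $W_n$ in $[0,\infty]$ has mean at least $d$.

Remark 1. Suppose that $Z=(Z^1,\ldots,Z^d)$ has mean zero, identity covariance and finite fourth moments. The Bartlett factor $b$ is given by

$$db=\tfrac12E\|Z\|^4-\tfrac13\sum_{r,s,t}\{E(Z^rZ^sZ^t)\}^2$$

(Liu and Chen 2010, Section 3.3). Apply Bessel's inequality to each $Z^rZ^s$ and the orthonormal system $1,Z^1,\ldots,Z^d$. This bounds the triple sum by $E\|Z\|^4-d$. Since $E\|Z\|^4\ge d^2$, we get $b\ge(d+2)/6$, so this factor is positive in every dimension. This elementary moment inequality is the asymptotic counterpart of (1).

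Remark 2. The event $W_n=\infty$ contributes the value $K$ in (1), and a uniform bound cannot discard it. For centered Bernoulli data with success probability tending to zero, this event has probability tending to one. It is not, however, the source of the $1/n$ term. For a fixed distribution whose support has zero in the interior of its convex hull, its probability is exponentially small in $n$.

## 3 Upper Bound for the Information in the Posterior

In this section $G(x,\theta)=x-\theta$, and the observations are drawn from $P_\theta$, $\theta\in\mathbb R$. We use (2) with fixed $M$ and $D_n=e^{-c_0n}$. The posterior and the information functional of Vexler, Zou, and Hutson (2018) are

$$\pi_e(\theta\mid X)=\frac{\pi(\theta)e^{lr_e(\theta)}}{\int\pi(\xi)e^{lr_e(\xi)}d\xi},\qquad I_n(\pi)=\int\pi(\theta)E_\theta\Big[\log\frac{\pi_e(\theta\mid X)}{\pi(\theta)}\Big]d\theta .$$

With $\sigma^2(\theta)$ denoting the variance of $P_\theta$, their expansion reads

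$$I_n(\pi)=\frac12\log\frac n{2\pi e}+\int\pi(\theta)\log\{\pi(\theta)\sigma(\theta)\}^{-1}d\theta+o(1). \tag{3}$$

We allow $\sigma(\theta)$ to be infinite and replace it by a sample version. Put

$$\hat\sigma^2=\frac1n\sum_i(X_i-\bar X)^2,\qquad s_n=\max(\hat\sigma,1/n),\qquad \log\sigma_n(\theta)=E_\theta\log s_n .$$

Also put $V_n^2=\sum_i(X_i-\theta)^2$ and $\varepsilon_n=n^{-1}\int\pi(\theta)E_\theta(V_n)\,d\theta$.

*Proposition 3.* Assume that, for some $\Lambda>0$, $\delta>0$ and all $\theta$:

- (a) $E_\theta X_1=\theta$ and $E_\theta|X_1-\theta|\le\Lambda$;
- (b) $P_\theta(X_1>\theta+\delta)\ge\delta$ and $P_\theta(X_1<\theta-\delta)\ge\delta$.

Let $\pi$ be a prior density with finite entropy such that $\log\pi$ is Lipschitz on $\mathbb R$ with constant $L\le1$. There are constants $C$ and $n_0$, depending only on $\Lambda,\delta,M,c_0$, such that for $n\ge n_0$

$$I_n(\pi)\ \le\ \frac12\log\frac n{2\pi e}+\int\pi(\theta)\log\{\pi(\theta)\sigma_n(\theta)\}^{-1}d\theta+\frac1{2n}+C\big(n^{-2}+L\varepsilon_n\big). \tag{4}$$

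Moreover $\varepsilon_n\le\Lambda$, and $\varepsilon_n\to0$ for each fixed $\pi$.

Thus the right side of (3), with $\sigma_n$ in place of $\sigma$, remains an asymptotic upper bound when only a first moment exists. For a fixed prior, $L\varepsilon_n$ dominates $1/n$, so (4) is then a first-order statement. For diffuse priors the term $1/(2n)$ is the leading correction, and Example 2 shows that it cannot be reduced.

## 4 Examples

*Example 1 (the simplex).* Let $Z_1$ be uniform on the vertices of a nondegenerate simplex with centroid zero. Let $N_0,\ldots,N_d$ be the vertex counts, and put $p=1/(d+1)$, $q=1-p$ and $\nu=np$. If all counts are positive, the constraint forces total weight $p$ on each vertex. Then $W_n$ equals

$$Q_n=2\sum_jN_j\log(N_j/\nu).$$

Consequently

$$E\min(W_n,K)\le EQ_n+K(d+1)e^{-\nu}. \tag{5}$$

Put $u=N_0/\nu-1$ and $\phi(u)=(1+u)\log(1+u)-u$, so that $EQ_n=2nE\phi(u)$. On $[-1,\infty)$, the function $\phi$ differs from $u^2/2-u^3/6+u^4/12-u^5/20$ by at most a constant times $u^6$. The binomial moments are

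$$Eu^2=q/\nu,\qquad Eu^3=q(q-p)/\nu^2,\qquad Eu^4=3q^2/\nu^2+O(n^{-3}),$$

while $Eu^5$ and $Eu^6$ are $O(n^{-3})$. We recover Williams' formula

$$EQ_n=d+\frac{d(d+2)}{6n}+O(n^{-2}). \tag{6}$$

*Example 2 (binary errors).* Let $X_i=\theta\pm1$ with equal probabilities, and let $\pi(\theta)=(L/2)e^{-L|\theta|}$ with $L=n^{-2}$. We show that (4) is an equality up to $O(n^{-2})$.

Let $N$ count the positive errors, and let $A=\{n/4\le N\le 3n/4\}$. The event $A^c$ has exponentially small probability. For large $n$ we have $-2lr_e(\theta)=Q_n$ on $A$, and both quantities are always $O(n)$. By (6),

$$E\,lr_e(\theta)=-\frac12-\frac1{4n}+O(n^{-2}).$$

On $A$, the ratio $R(\xi)=e^{lr(\xi)}$ is a binomial likelihood ratio supported on $(\theta-1,\theta+1)$. Also $\hat\sigma^2=1-(\bar X-\theta)^2\ge3/4$. The beta integral and Stirling's formula give

$$\int R=\frac{2\,N!\,(n-N)!\,n^n}{(n+1)!\,N^N(n-N)^{n-N}}=\hat\sigma\sqrt{\frac{2\pi}n}\,\exp\Big\{-\frac1n+\frac1{3n\hat\sigma^2}-\frac1{12n}+O(n^{-2})\Big\}.$$

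The exponent has expectation $-3/(4n)+O(n^{-2})$ over $A$.

Next, $\int\pi e^{lr_e}\le e^L\pi(\theta)\int R+D_n$. Because $\log(1+v)\le v^{1/2}$ and $\int\pi^{1/2}=O(n)$, the term $D_n$ makes an exponentially small contribution to $I_n(\pi)$. On $A^c$ we use $\int\pi e^{lr_e}\le1$ and $s_n\ge 1/n$, together with $\int\pi|\log\pi|=O(\log n)$. Collecting terms,

$$I_n(\pi)\ge\frac12\log\frac n{2\pi e}+\int\pi(\theta)\log\{\pi(\theta)\sigma_n(\theta)\}^{-1}d\theta+\frac1{2n}-O(n^{-2}).$$

This example also shows that $W_n$ need not be stochastically larger than $\chi^2_d$. For even $n$, it equals zero with positive probability.

## 5 Conclusion

The capped mean of the EL statistic exceeds the degrees of freedom by at least the uniform multinomial Bartlett term, with $n+1$ in place of $n$ and up to an error exponentially small in the cap. This holds for every distribution. It gives the best possible rate in the first stage of the derivation of the EL prior. For a scalar mean, under the conditions of Proposition 3, it also limits the information in the posterior.

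We do not know whether the logarithm in Corollary 2 can be removed. Profile statistics with nuisance parameters are not covered, and we have proved (4) only for the mean.

## Appendix A. Proofs

*Proof of Proposition 1*: Given $z_1,\ldots,z_k\in\mathbb R^d$, call $\lambda$ feasible if $1+\lambda^\top z_i>0$ for all $i$. If zero is interior to the convex hull of the $z_i$, put

$$T=\max_{\lambda\text{ feasible}}\sum_{i=1}^k\log(1+\lambda^\top z_i).$$

The maximum is attained and equals minus the log EL ratio (Owen 2001, Chapter 3). Otherwise put $T=\infty$. In both cases $T\ge0$, and $T$ is at least the value of the sum at any feasible $\lambda$. Let $T_{-i}$ be the same quantity with $z_i$ deleted.

The proof has three stages. We first bound the total gain from deleting one point. We then pass from $k$ to $k-1$ points while controlling an exponential moment. Finally, we sum the resulting inequalities over $k$.

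*Lemma A1.* If $T<\infty$, then

$$\sum_{i=1}^kT_{-i}\ \ge\ (k-1)T+\frac d2+\frac{d(d+2)}{6k}.$$

*Proof.* Let $\lambda$ be the maximizer, and put $u_i=z_i/(1+\lambda^\top z_i)$. Then $\sum_i u_i=0$, and $\Omega=\sum_i u_iu_i^\top$ is invertible. The matrix $H$ with entries $h_{ij}=u_i^\top\Omega^{-1}u_j$ is an orthogonal projection of rank $d$ with $H\mathbf 1=0$. Hence

$$P=I-k^{-1}\mathbf 1\mathbf 1^\top-H$$

is also an orthogonal projection. In particular $h_{ii}\le1-1/k$, and so $|h_{ij}|<1$ for all $i,j$.

Put $\lambda_i=\lambda-\Omega^{-1}u_i$. Then

$$1+\lambda_i^\top z_j=(1+\lambda^\top z_j)(1-h_{ij})>0 .$$

Using $\lambda_i$ as a candidate for $T_{-i}$ and summing over $i$ gives

$$\sum_iT_{-i}\ge(k-1)T+\Gamma,\qquad \Gamma=\sum_{i\ne j}\log(1-h_{ij}).$$

Let $a_m=\sum_ih_{ii}^m$ and $b_m=\sum_{i,j}h_{ij}^m$. We have $b_1=0$ and $a_1=b_2=d$. Expanding the logarithm in absolutely convergent series,

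$$\Gamma=\sum_{m\ge1}\frac{a_m-b_m}m=\frac d2+\sum_{m\ge2}\Big(\frac{a_m}m-\frac{b_{m+1}}{m+1}\Big). \tag{A.1}$$

By the Schur product theorem, $H_m=(h_{ij}^m)$ is positive semidefinite. Therefore $b_m=\mathbf 1^\top H_m\mathbf 1\ge0$ and

$$0\le\operatorname{tr}(PH_m)=a_m-b_m/k-b_{m+1}.$$

The $m$th term of the last sum in (A.1) is thus at least

$$\frac{a_m}{m(m+1)}+\frac{b_m}{k(m+1)}\ \ge\ 0 .$$

Keep only $m=2$. Since $a_2\ge d^2/k$ by the Cauchy–Schwarz inequality, we obtain $\Gamma\ge d/2+d^2/(6k)+d/(3k)$. ∎

For $k\ge d+1$, define

$$\kappa=\frac1{d+1},\qquad \gamma_k=\frac d2+\frac{d(d+2)}{6(k+1)}\le\frac{2d}3 .$$

*Lemma A2.* Let $k\ge d+1$, and let $y$ be a real number with $0\le y\le T$. There are real numbers $y_i\le T_{-i}$ such that

$$\sum_{i=1}^ky_i=(k-1)y+\gamma_k,\qquad \sum_{i=1}^ke^{\kappa y_i}\le(k+1)e^{\kappa y}.$$

*Proof.* We first find real numbers $\ell_i$ and $g_i\ge0$ with

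$$\sum_i\ell_i=y,\qquad \sum_ie^{-\ell_i}\le k,\qquad \sum_ig_i=\gamma_k,\qquad y-\ell_i+g_i\le T_{-i}. \tag{A.2}$$

If $T=\infty$, then every $T_{-i}=\infty$, and we take $\ell_i=y/k$ and $g_i=\gamma_k/k$.

If $T<\infty$, let $\lambda$ be the maximizer and put $f(t)=\sum_i\log(1+t\lambda^\top z_i)$. This function is concave and nondecreasing on $[0,1]$, with $f(0)=0$ and $f(1)=T$. Choose $t\in[0,1]$ with $f(t)=y$, and put $\ell_i=\log(1+t\lambda^\top z_i)$. Then

$$\sum_ie^{-\ell_i}=k-tf'(t)\le k .$$

The differences $T_{-i}-(y-\ell_i)$ are nonnegative because $t\lambda$ is feasible. By Lemma A1 and $y\le T$, their sum is at least $\gamma_k$. So we can choose $g_i$ satisfying (A.2).

Now set $y_i=y-\ell_i+g_i$. The first assertion is immediate. For the second, note that

$$\sum_i(e^{g_i/d}-1)\le e^{\gamma_k/d}-1\le e^{2/3}-1<1 .$$

Since $\kappa/(1-\kappa)=1/d$, Hölder's inequality gives

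$$\sum_ie^{\kappa(g_i-\ell_i)}\le\Big(\sum_ie^{-\ell_i}\Big)^{\kappa}\Big(\sum_ie^{g_i/d}\Big)^{1-\kappa}\le k+1 .\qquad∎$$

We now complete the proof of Proposition 1. For $x\in[0,\infty]$ and $0<\omega\le1/\kappa$, define

$$\Phi(x;\omega)=\sup\{y-\omega e^{\kappa y}:\ y\in\mathbb R,\ y\le x\}.$$

The supremum is attained at $y=\min\{x,-\kappa^{-1}\log(\kappa\omega)\}\ge0$. Moreover,

$$-\omega\le\Phi(x;\omega)\le\min\big[x,\ \kappa^{-1}\{-\log(\kappa\omega)-1\}\big]. \tag{A.3}$$

Put

$$\eta=e^{-1/2-\kappa K/4},\qquad N=\lfloor n/\eta\rfloor,\qquad \omega_k=\frac{\eta^2}{\kappa}\,\frac{k(k+1)}{n(n+1)} .$$

Then $N\ge n$ and $n/N\le2\eta$. For $n\le k\le N$ we have $\kappa\omega_k\le\eta^2(N/n)^2\le1$. By (A.3), $\Phi(x;\omega_n)\le\min(x,K/2)$.

Let $n<k\le N$, and apply Lemma A2 with $y$ equal to the maximizer in $\Phi(T;\omega_k)$. Since $(k+1)\omega_{k-1}=(k-1)\omega_k$,

$$\sum_{i=1}^k\Phi(T_{-i};\omega_{k-1})\ \ge\ \sum_{i=1}^k\big(y_i-\omega_{k-1}e^{\kappa y_i}\big)\ \ge\ (k-1)\Phi(T;\omega_k)+\gamma_k . \tag{A.4}$$

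The two outer terms of (A.4) are bounded measurable functions of $z_1,\ldots,z_k$, and the inequality holds for every configuration.

Extend the sample to an infinite independent and identically distributed sequence. Let $T_k$ be the value of $T$ at $Z_1,\ldots,Z_k$, and put $F_k=E\Phi(T_k;\omega_k)$. Each deleted sample has the distribution of the first $k-1$ observations. Taking expectations in (A.4) therefore gives

$$\frac{F_{k-1}}{k-1}\ge\frac{F_k}k+\frac{\gamma_k}{k(k-1)} .$$

Sum over $n<k\le N$, and use $F_N\ge-\omega_N$ and $\gamma_k\le 2d/3$:

$$F_n\ \ge\ n\sum_{k>n}\frac{\gamma_k}{k(k-1)}-\frac{2d}3\,\frac nN-\frac nN\,\omega_N .$$

The first term on the right equals $d/2+d(d+2)/\{12(n+1)\}$. The two subtracted terms are at most $4d\eta/3$ and $(d+1)\eta$, respectively. Since $W_n=2T_n$,

$$E\min(W_n,K)\ \ge\ 2F_n\ \ge\ d+\frac{d(d+2)}{6(n+1)}-\frac{14}3(d+1)\eta .$$

As $(14/3)e^{-1/2}<3$, this proves (1). ∎

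*Proof of Proposition 2*: The lower bound follows from (1), and the upper bound follows from (5) and (6).

For the last assertion, add to each observation in Example 1 independent noise that is uniform on a centered ball of radius $\epsilon$. The function $T$ is continuous at every configuration whose convex hull has zero in its interior. For fixed $n$, bounded convergence shows that the upper limit of $E\min(W_n,K)$ as $\epsilon\to0$ is at most the right side of (5). ∎

*Proof of Corollary 2*: Take $K=4(d+1)\log\{36(n+1)\}$. The last term of (1) then has size $(d+1)/\{12(n+1)\}$, which is at most half of the second term. Hence

$$\int_0^K\{\Pr(\chi^2_d\le x)-\Pr(W_n\le x)\}\,dx=E\min(W_n,K)-E\min(\chi^2_d,K)\ge\frac{d(d+2)}{12(n+1)} .$$

Dividing by $K$ gives (i). For (ii), let $n\to\infty$ along the subsequence in (1), and then let $K\to\infty$. ∎

*Proof of Proposition 3*: Write $R(\xi)=e^{lr(\xi)}$ and $R_e(\xi)=e^{lr_e(\xi)}$. For a nonconstant sample, $R$ is continuous and log-concave, with $R(\bar X)=1$. It vanishes outside $(\min_iX_i,\max_iX_i)$. Corollary 1 controls the numerator of the posterior, and the next two lemmas control the denominator. Put

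$$\beta_n=\int_{-1}^1(1-u^2)^{n/2}du=\frac{\sqrt\pi\,\Gamma(n/2+1)}{\Gamma(n/2+3/2)} .$$

Stirling's formula gives

$$-\log\beta_n=\frac12\log\frac n{2\pi}+\frac3{4n}+O(n^{-2}). \tag{A.5}$$

*Lemma A3.* For every nonconstant sample, $\int R(\xi)\,d\xi\ge\beta_n\hat\sigma$.

*Proof.* Fix $0<r<1$ and put $\rho=r^{1/n}$. Let $\xi_-<\bar X<\xi_+$ solve $R(\xi_\pm)=r$. We write $\mathrm{GM}$ for the geometric mean over the sample and a bar for the arithmetic mean.

At $\xi_+$ the optimal weights satisfy $np_i=\{1+\lambda(X_i-\xi_+)\}^{-1}$ with $\lambda<0$. Put $\alpha_+=\xi_+-1/\lambda$. Then $\alpha_+>\max_iX_i$, and the identity $\prod_i np_i=r$ becomes

$$\alpha_+-\xi_+=\rho\,\mathrm{GM}(\alpha_+-X).$$

Similarly, $\xi_--\alpha_-=\rho\,\mathrm{GM}(X-\alpha_-)$ for some $\alpha_-<\min_iX_i$.

Let $h=(\alpha_+-\alpha_-)/2$ and $v_i=\{X_i-(\alpha_++\alpha_-)/2\}/h\in(-1,1)$. The $v_i$ have standard deviation $\tau=\hat\sigma/h<1$. Define $S>0$ and $m\in(-1,1)$ by $\mathrm{GM}(1\pm v)=S(1\pm m)$. Then

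$$\xi_+-\xi_-=2h(1-\rho S).$$

We bound $S$ by an averaged form of the usual integral proof of Pinsker's inequality. We have $-\log S=\overline{\psi(v)}$, where, with $v_t=m+t(v-m)$,

$$\psi(v)=\frac{1+m}2\log\frac{1+m}{1+v}+\frac{1-m}2\log\frac{1-m}{1-v}=\int_0^1\frac{t(v-m)^2}{1-v_t^2}\,dt .$$

Put $\zeta=v-\bar v$. Then $\overline{\zeta(v-m)}=\tau^2$ and $\overline{\zeta^2v_t^2}\ge(\overline{\zeta v_t})^2=t^2\tau^4$. By the Cauchy–Schwarz inequality,

$$\overline{(v-m)^2/(1-v_t^2)}\ \ge\ \frac{\tau^4}{\overline{\zeta^2(1-v_t^2)}}\ \ge\ \frac{\tau^2}{1-t^2\tau^2} .$$

Multiplying by $t$ and integrating gives $S\le(1-\tau^2)^{1/2}$. Since $\rho(1-\tau^2)^{1/2}+\tau(1-\rho^2)^{1/2}\le1$, it follows that

$$\xi_+-\xi_-\ge2\hat\sigma(1-r^{2/n})^{1/2}.$$

Integration over $r\in(0,1)$ completes the proof. ∎

*Lemma A4.* For every nonconstant sample, $R(\xi)\le\exp(1-|\xi-\bar X|/\Delta)$, where $\Delta=(8/n)^{1/2}\hat\sigma$.

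*Proof.* Suppose that $lr(\xi)\ge-1$, and let $t_i=np_i$ for the optimal weights. Then $\sum_i(t_i-1-\log t_i)\le1$, so every $t_i\le4$. On $(0,4]$ we have $t-1-\log t\ge(t-1)^2/8$, and hence $\sum_i(t_i-1)^2\le8$. Therefore

$$|\xi-\bar X|=\frac1n\Big|\sum_i(t_i-1)(X_i-\bar X)\Big|\le\Delta .$$

The claim now follows from the concavity of $lr$ and $lr(\bar X)=0$. ∎

Fix $\theta$. Below, $C$ and $c$ are positive constants depending only on $\Lambda,\delta,M,c_0$, and $n$ is large. Write

$$\log\{s_n\pi_e(\theta\mid X)\}=lr_e(\theta)+U,\qquad U=\log s_n+\log\pi(\theta)-\log\int R_e\pi .$$

Let $A$ be the event that at least $\delta n/2$ observations exceed $\theta+\delta$ and at least $\delta n/2$ lie below $\theta-\delta$. By (b) and Hoeffding's inequality, $P_\theta(A^c)\le Ce^{-cn}$. On $A$ we have $\hat\sigma\ge\delta^2$, so $s_n=\hat\sigma$.

*The event $A$.* We first show that $R(\xi)\le e^{-cn}$ whenever $B_n(\xi)$ fails. Suppose that $w_1(\xi)\le M$; the case $w_2(\xi)\le M$ is symmetric. Then $\xi<\theta$, since otherwise $w_1(\xi)\ge\delta^3n/2>M$. Take $\lambda=1/(2\sqrt M+1)$, so that $\lambda(X_i-\xi)\ge-1/2$ for all $i$. Using $\log(1-u)\ge-2u$ on $[0,1/2]$,

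$$-lr(\xi)\ge\frac{\delta n}2\log(1+\lambda\delta)-2\lambda\sqrt{nM}\ge cn .$$

Let $\mu=R/\int R$, and let $\mathcal B$ be the set of $\xi$ at which $B_n(\xi)$ fails. Lemma A3 and (A.5) give $\int R\ge c\Delta$. By Lemma A4,

$$\int_{\mathcal B}\mu\le\frac{e^{-cn/2}\int R^{1/2}}{\int R}\le Ce^{-cn/2},\qquad \int|\xi-\bar X|\,\mu(\xi)\,d\xi\le C\Delta\le\frac{CV_n}n .$$

Where $R>0$, we have $\log(R_e/R)\ge-c_0n\,I(\xi\in\mathcal B)$. Jensen's inequality and the Lipschitz condition therefore give

$$\log\int R_e\pi\ \ge\ \log\int R-c_0n\int_{\mathcal B}\mu+\log\pi(\theta)-L\int|\xi-\theta|\,\mu(\xi)\,d\xi .$$

Applying Lemma A3 once more, we have on $A$

$$U\le-\log\beta_n+Ce^{-cn}+L\big(|\bar X-\theta|+CV_n/n\big). \tag{A.6}$$

By (a) and symmetrization, $E_\theta|\bar X-\theta|\le2E_\theta(V_n)/n$.

*The event $A^c$.* We have $R_e=D_n$ on $[\max_iX_i,\ \max_iX_i+1]$. Hence $\int R_e\pi\ge D_n\pi(\theta)e^{-L(V_n+1)}$. Also $\log s_n\le V_n$, so

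$$U\le c_0n+2V_n+1 .$$

For each $i$, the event $A^c$ implies that the other $n-1$ observations fail one of the two counting conditions. That event is independent of $X_i$ and has probability at most $Ce^{-cn}$. Since $V_n\le\sum_i|X_i-\theta|$,

$$E_\theta\{U^+I(A^c)\}\le Cne^{-cn}. \tag{A.7}$$

Combining Corollary 1 with (A.5)–(A.7), we obtain, uniformly in $\theta$,

$$E_\theta\log\{s_n\pi_e(\theta\mid X)\}\le\frac12\log\frac n{2\pi e}+\frac3{4n}-\frac1{4n}+C\Big\{n^{-2}+\frac{L\,E_\theta(V_n)}n\Big\}.$$

Subtracting $\log\{\pi(\theta)\sigma_n(\theta)\}$ and integrating against $\pi$ gives (4).

Finally, $E_\theta(V_n)/n\le\Lambda$. By the Cauchy–Schwarz inequality,

$$E_\theta(V_n)/n\le\big\{\Lambda\,E_\theta\max_i|X_i-\theta|/n\big\}^{1/2},$$

which tends to zero because $X_1$ is integrable. Dominated convergence gives $\varepsilon_n\to0$. ∎
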